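# Optimal rates for the response density in regression with discrete errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a regression model with a uniform covariate, a regression function of Hölder smoothness $s\ge2$ whose derivative is positive and bounded away from zero, and bounded independent errors that take at most $m$ unknown values. The response density is then the convolution of a continuous and a discrete distribution. For fixed $m$, kernel-type convolution estimators reduce the variance of the ordinary kernel estimator but keep its rate. We determine the minimax rate at a point away from the jumps of the density, for every $m\ge2$ and up to logarithmic factors. The rate is $n^{-1/2}$ until $m$ reaches a power of $n$ larger than one. Beyond a second threshold, the rate of the ordinary kernel estimator cannot be improved. For $s=2$ the thresholds are $n^{13/12}$ and $n^{11/9}$. The result rests on bounds for the regression function, modulo constants, that match up to logarithmic factors when $m\le n^\alpha$ with $\alpha<2s/(s+1)$. In this range, errors with $m$ unknown values lead to the same rate as normal errors with standard deviation $m\min(n,n^2/m)^{-s}$.

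## 1 Introduction

Let $Y=r(X)+\varepsilon$, where $X$ is uniform on $[0,1]$, and $\varepsilon$ is independent of $X$ and takes finitely many values $t\in T$ with probabilities $p_t$. If $r$ is smooth with positive derivative, then $r(X)$ has density $f=(r^{-1})'$ on $(r(0),r(1))$, and $Y$ has density

$$h(z)=\sum_{t\in T}f(z-t)p_t .$$

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. The function $r$, the set $T$ and the probabilities $p_t$ are unknown.

If $r$ has smoothness $s$, then $h$ has smoothness $s-1$ away from its jumps, and a kernel estimator based on the responses has rate $n^{-(s-1)/(2s-1)}$. Müller, Schick and Wefelmeyer [12] study a continuous and a discrete summand that are both observed. They show that convolving a kernel estimator with the empirical distribution of the discrete summand leaves the rate unchanged and reduces the variance. They name regression with discrete errors as a setting in which similar results hold.

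We ask how far the kernel estimator can be improved in this setting. The answer depends on the number $m$ of support points. Set

$$N=\min(n,n^2/m),\qquad \sigma_m=mN^{-s},\qquad b_m=(\sigma_m^2/n)^{1/(2s+1)},$$

$$\rho_m=\min\big(b_m^{s-1},\,n^{-(s-1)/(2s-1)}\big).$$

Suppose that $s\ge2$, that the errors are bounded, that $r'$ is bounded away from zero, and that the points $z-t$ stay away from the two jumps of $f$. We show that for all $m\ge2$ the minimax root mean squared error for $h(z)$ is

$$n^{-1/2}+\rho_m,$$

up to a power of $\log n$ in the second term. This gives two thresholds $n^{\alpha_1}$ and $n^{\alpha_2}$ for $m$, with

$$1<\alpha_1=\frac{8s^2-8s-3}{4(s^2-1)}<\alpha_2=\frac{4s^2-2s-1}{(2s-1)(s+1)}<\frac{2s}{s+1}.$$

For $m\le n^\alpha$ with $\alpha<\alpha_1$ we construct a root-$n$ consistent estimator, although there may be more unknown support points than observations. For $m\ge n^{\alpha_2}$ no estimator beats the ordinary kernel estimator by more than a logarithmic factor.

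The main work concerns the regression function. For $m\le n^\alpha$ with $\alpha<2s/(s+1)$, we show that the minimax rates in the supremum norm are $b_m^s$ for $r$ modulo constants and $b_m^{s-1}$ for $r'$, again up to logarithms. These are the classical rates for noise level $\sigma_m$.

The formula has a simple reading. With equally likely support points, about $N$ observations share their error with another observation. From $N$ exact values, $r$ can be interpolated to within $N^{-s}$. Support points that are closer together than this cannot be resolved, and $m$ of them fill an interval of length $\sigma_m$.

The two ends of this scale are known. Stone [15] gives the rates for regular errors, and Bauer et al. [2] treat noiseless observations at random points. Bott, Felber and Kohler [5] estimate the density of $r(X)$ through an estimator of $r$. Root-$n$ estimators of the response density are available when the errors have a smooth density; see Schick and Wefelmeyer [14]. Fast rates for $r$ under error densities with jumps or sharp edges are obtained by Müller and Wefelmeyer [13] and Jirak, Meister and Reiß [9]. Gamboa and Gassiat [6] exploit discreteness in blind deconvolution of linear systems. We are not aware of earlier bounds, for $r$ or for $h$, that cover a growing number of unknown support points.

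Several ideas in the proofs are borrowed. Estimating a score function from a separate sample is familiar from Bickel [4], and using coincidences in sparse samples from Paninski [11]. Our search for an informative scale resembles multiscale entropy arguments such as those in Hochman [7]. The lower bound combines a truncated second moment argument as in Ingster and Suslina [8], local nondeterminism in the spirit of Berman [3], and fractional moments as in Aizenman and Molchanov [1].

The assumption that the covariate distribution is known matters. A known, smooth and positive covariate density can be transformed to the uniform one. If it were unknown with smoothness $s-1$, the case $r(x)=x$, $\varepsilon=0$ would already be ordinary density estimation. Our estimator uses the smoothness class and the bound $m$. It involves an exhaustive search, so we make no claim about computation, and we do not optimize the powers of $\log n$.

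Section 2 describes the estimators, and Section 3 gives the lower bounds. All proofs are collected in Section 4. We write $\ell=\log n$ and $\operatorname{osc}g=\sup g-\inf g$. Positive constants $c,C$ depend only on the parameters $s,L,\alpha$ below and may change from line to line. All statements are for large $n$, and all $o$- and $O$-terms are uniform over the model and over $m$.

## 2 Main result

Fix $s\ge2$ and $L\ge4$, and put $k=\lceil s\rceil-1$. For a function $g$ on $[0,1]$, let $\|g\|_s$ be the maximum of $\|g\|_\infty,\dots,\|g^{(k)}\|_\infty$ and the Hölder constant of $g^{(k)}$ of order $s-k$. We take $z=0$; other points are handled by translation. The model $\mathcal P_m$ consists of the regression functions and error distributions with

$$\|r\|_s\le L,\qquad r'\ge 1/L,\qquad |T|\le m,$$

$$|t|\le L,\qquad |t+r(0)|\ge1/L,\qquad |t+r(1)|\ge1/L\qquad\text{for } t\in T.$$

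We do not center the errors, since neither $h$ nor $r'$ changes when a constant is moved from $\varepsilon$ to $r$. The minimax risk is

$$R_n(m)=\inf_{\tilde h}\sup_{\mathcal P_m}\big(E(\tilde h-h(0))^2\big)^{1/2}.$$

Fix $\alpha<2s/(s+1)$ and let $m\le n^\alpha$. Then $N\ge n^c$ and $\sigma_m\le n^{-c}$. To describe our estimator of $r$ we suppose that we have three independent samples of size $n$. Using $\lfloor n/3\rfloor$ in place of $n$ changes $b_m$ only by a bounded factor.

The first two samples are used to find a function of the residuals whose mean reacts to shifts. Set

$$\eta=\frac1{8\ell},\quad \gamma=\frac{\eta^2}{25},\quad \delta_0=\Big(\frac{\ell^{8s+12}}{N}\Big)^s,\quad \sigma=m\delta_0,\quad \lambda=\min(m,n)\delta_0 .$$

Note that $\lambda/\sigma=N/n$. Let $\mathcal N$ be a $\delta_0$-net of the ball $\{\|q\|_s\le L\}$ in the supremum norm, with elements in that ball and $\log|\mathcal N|\le C\delta_0^{-1/s}$; see Kolmogorov and Tikhomirov [10]. Let $K_\delta(y)=\delta/(\pi(\delta^2+y^2))$ be the Cauchy kernel, and put $\phi(x)=x/(1+x)$. From the first sample we form

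$$D_{q,\delta}(y)=\frac1n\sum_iK_\delta(y-Y_i+q(X_i)),\qquad \psi_{q,\delta}(y)=\max(1,\delta/\lambda)\,\phi(\lambda D_{q,\delta}(y)).$$

A *candidate* is a triple $(q,\delta,v)$ in which $q\in\mathcal N$, $\delta=2^j\delta_0\le256\sigma$ for an integer $j\ge0$, and $v$ is a multiple of $\eta\delta/20$ with $|v|\le\delta/\eta$. From the second sample we compute

$$\hat F(v)=\frac1n\sum_i\psi_{q,\delta}(Y_i-q(X_i)+v).$$

With $a_\delta=\max(\lambda,\delta)/(512\sigma)$, we accept the candidate if

$$\hat F(0)\ge a_\delta/2\quad\text{and}\quad \hat F(v)\le(1-\eta/6)\hat F(0).$$

Take the first accepted candidate in some fixed order, and set

$$\psi=\psi_{q,\delta},\qquad a=\eta a_\delta/80,\qquad F(u)=\sum_{t\in T}\psi(t+u)p_t .$$

**Lemma 1.** *Every $\psi=\psi_{q,\delta}$ satisfies*

$$0<\psi\le1,\qquad |\psi'|\le\psi/\delta,\qquad|\psi''|\le3\psi/\delta^2. \tag{2.1}$$

*With probability $1-O(n^{-2s})$ some candidate is accepted, and there is a $u_0$ with $|u_0|\le2L+1$ such that*

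$$F(u_0)\ge a\quad\text{and}\quad\delta|F'(u_0)|\ge\gamma F(u_0). \tag{2.2}$$

The third sample is used to solve local estimating equations. Choose $b$ with $1/b$ an integer and

$$1\le b\,\big(\delta^2\ell/(na)\big)^{-1/(2s+1)}\le2.$$

Divide $[0,1]$ into intervals $I$ of length $b$, which we call windows. Set $\tau=C_1b^s/\delta$, where $C_1$ is a large constant fixed in the proof. For $q$ in $\mathcal B=\{\|q\|_s\le3L+1\}$ let

$$S_I(q)=\frac1{nb}\sum_{X_i\in I}\psi(Y_i-q(X_i)),\qquad S'_I(q)=\frac\delta{nb}\sum_{X_i\in I}\psi'(Y_i-q(X_i)).$$

Our estimator $\hat r$ is a measurably selected member of $\mathcal B$ for which there are a number $A\in[a,1]$ and a sign such that

$$|S_I(\hat r)-A|\le2\tau A\quad\text{and}\quad\pm S_I'(\hat r)\ge\gamma A/2\qquad\text{for all }I. \tag{2.3}$$

If no candidate is accepted or (2.3) has no solution, we set $\hat r(x)=x$.

**Lemma 2.** *Condition on the first two samples, and suppose that (2.2) holds for some $|u_0|\le 2L+1$. With probability $1-O(n^{-2s})$ the system (2.3) has a solution, and every solution satisfies*

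$$\operatorname{osc}(\hat r-r)\le Cb^s/\gamma\quad\text{and}\quad\|\hat r'-r'\|_\infty\le Cb^{s-1}/\gamma.$$

Together the two lemmas give the rates for the regression function.

**Theorem 1.** *Let $\alpha<2s/(s+1)$ and $1\le m\le n^\alpha$. Then, uniformly over $\mathcal P_m$,*

$$E\big[\operatorname{osc}(\hat r-r)^2\big]\le\ell^Cb_m^{2s}\quad\text{and}\quad E\|\hat r'-r'\|_\infty^2\le\ell^Cb_m^{2s-2}.$$

If $\hat r'\ge1/(2L)$, let $\hat f$ be the density of $\hat r(U)$ for $U$ uniform on $[0,1]$, and define the convolution estimator

$$\hat h=\frac1n\sum_{i=1}^n\hat f(-\hat\varepsilon_i),\qquad \hat\varepsilon_i=Y_i-\hat r(X_i).$$

Otherwise set $\hat h=0$.

**Theorem 2.** *For all $m\ge1$ we have $R_n(m)\le Cn^{-1/2}+\ell^C\rho_m$. The bound is attained by $\hat h$ if $m\le n^{\alpha_2}$, and by an ordinary kernel estimator otherwise. If $m\le n^\alpha$ with $\alpha<\alpha_1$, then*

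$$\hat h=\frac1n\sum_{i=1}^nf(-\varepsilon_i)+o_p(n^{-1/2}).$$

Thus, below the first threshold, $\hat h$ behaves like the empirical estimator that one would use if $r$ were known. For a fixed member of the model, $n^{1/2}(\hat h-h(0))$ is asymptotically normal with mean zero and variance $\sum_tf(-t)^2p_t-h(0)^2$.

## 3 Lower bounds

We construct a random error distribution with at most $2m$ support points, together with a small random perturbation of the regression function that conceals the ties among the errors. Let $m\le n^{2s/(s+1)}$. In this section and its proofs we redefine

$$\sigma=\sigma_m\ell^{-4s},\qquad b=(\sigma^2/n)^{1/(2s+1)},$$

and put $W=[1/2-b,1/2+b]$.

Let $t_1,\dots,t_m$ be independent and uniform on the circle $\mathbb T=\mathbb R/\sigma\mathbb Z$. The function

$$w(y)=\cos^2\Big(\frac{\pi y}{2\sigma}\Big)\mathbf 1[|y|\le\sigma]$$

satisfies $\sum_{i\in\mathbb Z}w(y+i\sigma)=1$. To generate an error, choose a label $j$ uniformly from $\{1,\dots,m\}$, and then choose a real number $y\equiv t_j$ with probability $w(y)$. Given $t_1,\dots,t_m$, this distribution has at most $2m$ support points, all in $[-\sigma,\sigma]$.

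Let $\zeta$ be a smooth function with support in $[-1,1]$ that equals one on $[-1/2,1/2]$. With $w_l=b2^{-l}$ and independent coefficients $\xi_{li}$ uniform on $[-1,1]$, set

$$g(x)=\ell^{-2}\sum_{0\le l\le\log_2(8n^3)}\ \sum_i\xi_{li}\,w_l^s\,\zeta(x/w_l-i).$$

The inner sum runs over those integers $i$ for which $[(i-1)w_l,(i+1)w_l]\subset W$. With $\chi(u)=u\zeta(u)$, the two regression functions are

$$r_\pm(x)=x-\tfrac12\pm\ell^{-1}b^s\chi\Big(\frac{x-1/2}{b}\Big)+g(x).$$

Let $P_\pm$ be the law of the sample under $r_\pm$, averaged over $g$ and $t_1,\dots,t_m$.

**Lemma 3.** *If $nb\ge\ell$, the total variation distance between $P_+$ and $P_-$ tends to zero.*

This shows that Theorems 1 and 2 can be improved by at most a logarithmic factor.

**Theorem 3.** *If $1\le m\le n^{2s/(s+1)}$, then all estimators $\tilde r$ of $r$ and $\tilde d$ of $r'(1/2)$ satisfy*

$$\sup_{\mathcal P_m}E\big[\operatorname{osc}(\tilde r-r)^2\big]\ge\ell^{-C}b_m^{2s},\qquad\sup_{\mathcal P_m}E\big(\tilde d-r'(1/2)\big)^2\ge\ell^{-C}b_m^{2s-2}.$$

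*For all $m\ge2$ we have $R_n(m)\ge cn^{-1/2}+\ell^{-C}\rho_m$.*

For $m\ge n$ we have $b_m^{2s+1}=m^{2s+2}n^{-4s-1}$. Hence Theorems 2 and 3 give the following exponents.

**Corollary 1.** *Let $m=\lfloor n^\alpha\rfloor$ with $\alpha>0$. If $\alpha<\alpha_1$, then $R_n(m)$ has exact order $n^{-1/2}$. If $\alpha\ge\alpha_1$, then up to powers of $\log n$ it has order $n^{-\kappa}$, where*

$$\kappa=\begin{cases}\dfrac{s-1}{2s+1}\big(4s+1-(2s+2)\alpha\big),&\alpha_1\le\alpha\le\alpha_2,\\[2mm]\dfrac{s-1}{2s-1},&\alpha\ge\alpha_2.\end{cases}$$

For example, let $s=2$, so that $h$ is Lipschitz near $0$ and the kernel estimator has rate $n^{-1/3}$. The optimal exponent is $1/2$ for $\alpha\le13/12$. It is $(9-6\alpha)/5$ for $13/12\le\alpha\le11/9$, and $1/3$ from there on.

## 4 Proofs

We use Bernstein's inequality in the following form. Let $V_1,\dots,V_n$ be independent copies of $V$, where $|V|\le1$ and $EV^2\le\mu$. Then for $0<\epsilon\le1$ and $a>0$,

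$$P\Big(\Big|\frac1n\sum_iV_i-EV\Big|>\epsilon(\mu+a)\Big)\le2\exp(-n\epsilon^2a/4). \tag{4.1}$$

**Proof of Lemma 1.** The Cauchy kernel satisfies $K_\delta\le1/(\pi\delta)$, $|K_\delta'|\le K_\delta/\delta$ and $|K_\delta''|\le2K_\delta/\delta^2$. These bounds carry over to $D=D_{q,\delta}$. With $x=\lambda D$ we have

$$\frac{\psi'}\psi=\frac{D'/D}{1+x},\qquad\frac{\psi''}{\psi}=\frac{D''/D}{1+x}-\frac{2x(D'/D)^2}{(1+x)^2}.$$

Together with $\phi(x)\le\min(1,x)$, this gives (2.1).

We first show that a good candidate exists. Fix $q\in\mathcal N$ with $\|q-r\|_\infty\le\delta_0$. Let $(X,Y)$ be a new observation, and set

$$H(\delta)=E\big[\phi\big(\lambda D_{q,\delta}(Y-q(X))\big)\,\big|\,\text{first sample}\big].$$

Put $\pi_0=\min(1,m/n)$, and let $n_t$ be the number of errors equal to $t$ in the first sample. Two residuals with the same error differ by at most $2\delta_0$, and $K_{\delta_0}(2\delta_0)\ge1/(16\delta_0)$. Hence

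$$H(\delta_0)\ge\sum_tp_t\,\phi(\pi_0n_t/16).$$

By auxiliary randomization, split the event $\{\varepsilon=t\}$ into $\lfloor2mp_t\rfloor$ pieces of probability $1/(2m)$ and a remainder. This produces at least $m$ pieces in total. Let $Z_1,\dots,Z_m$ be the counts of $m$ of them. Then

$$H(\delta_0)\ge V=\frac1{2m}\sum_{j=1}^m\phi(\pi_0Z_j/16).$$

We have $E[\pi_0Z_j]=N/(2n)\le1/2$ and $E(\pi_0Z_j)^2\le\frac32N/(2n)$. Since $\phi(x)\ge x-x^2$, it follows that $EV\ge N/(128n)$. Changing one observation changes $V$ by at most $\pi_0/(32m)=N/(32n^2)$. By McDiarmid's inequality, with probability at least $1-e^{-n/32}$,

$$H(\delta_0)\ge N/(256n).$$

Assume this from now on. Let $J$ be the first integer with $2^J\delta_0>256\sigma$. Then $J\le4\ell$, and

$$H(2^J\delta_0)\le\frac{\lambda}{256\pi\sigma}<\frac N{512n}.$$

Since $(1-\eta)^J\ge1/2$, there is a first scale $\delta=2^j\delta_0$ with $j<J$ at which $H(2\delta)\le(1-\eta)H(\delta)$. At this scale $H(\delta)\ge N/(512n)$.

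For any $q$ and $\delta$, write $\bar F(v)$ for the conditional expectation of $\hat F(v)$ given the first sample. For the pair just found, $\bar F(0)\ge a_\delta$. We have $D_{q,2\delta}=K_\delta*D_{q,\delta}$, and $\phi$ is concave. Jensen's inequality therefore gives

$$\int\bar F(v)K_\delta(v)\,dv\le\max(1,\delta/\lambda)H(2\delta)\le(1-\eta)\bar F(0).$$

The mass of $K_\delta$ outside $[-\delta/\eta,\delta/\eta]$ is at most $2\eta/\pi$. So $\bar F(v)\le(1-\eta/3)\bar F(0)$ for some $v$ in this interval. By (2.1), $\log\bar F$ has Lipschitz constant $1/\delta$. Moving $v$ to the grid, we obtain a candidate with

$$\bar F(0)\ge a_\delta,\qquad\bar F(v)\le(1-\eta/4)\bar F(0). \tag{4.2}$$

Next we control the second sample. We have $na_\delta\ge N/512$, while the logarithm of the number of candidates is at most $CN\ell^{-8s-12}+C\log\ell$. By (4.1), with probability $1-O(n^{-2s})$, all candidates satisfy

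$$|\hat F(v)-\bar F(v)|\le\frac\eta{100}\big(\bar F(v)+a_\delta\big).$$

This includes $v=0$. On this event the candidate in (4.2) is accepted. Conversely, every accepted candidate satisfies $\bar F(0)\ge a_\delta/3$ and $\bar F(v)\le(1-2\eta/25)\bar F(0)$, and hence

$$(1-\eta/25)\bar F(0)-\bar F(v)\ge\eta a_\delta/75 .$$

Now $\bar F(v)=\int_0^1F(r(x)-q(x)+v)\,dx$. So the same inequality holds with $F(u_1)$ and $F(u_1+v)$ in place of $\bar F(0)$ and $\bar F(v)$, for some $|u_1|\le2L$. In particular, $F(u_1)\ge\eta a_\delta/75$.

Move from $u_1$ towards $u_1+v$ until $F$ first equals $(1-\eta/25)F(u_1)$. Along this path $F\ge a$. The path has length at most $\delta/\eta\le1$, and $\log F$ falls by at least $\eta/25$ on it. The mean value theorem gives (2.2). $\square$

**Proof of Lemma 2.** We have $na\ge cN/\ell$ and $\delta\ge\delta_0$. By the choice of $b$,

$$nab\tau^2\ge C_1^2\ell,\qquad \tau\le CC_1\Big(\frac{\ell}{na\delta^{1/s}}\Big)^{s/(2s+1)}\le\gamma^{2s+1}. \tag{4.3}$$

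In particular, $b\ge1/n$. The expectations of $S_I(q)$ and $S_I'(q)$ are

$$\mu_I(q)=\frac1b\int_IF(r-q)\,dx,\qquad\mu'_I(q)=\frac\delta b\int_IF'(r-q)\,dx .$$

We claim that with probability $1-O(n^{-2s})$, for all windows $I$ and all $q\in\mathcal B$,

$$\max\big(|S_I(q)-\mu_I(q)|,\,|S'_I(q)-\mu'_I(q)|\big)\le\tau(\mu_I(q)+a). \tag{4.4}$$

On $I$, each $q\in\mathcal B$ is within $Cb^s$ of one of $n^C$ fixed polynomials, namely its Taylor polynomial with rounded coefficients. For these polynomials apply (4.1) with $\epsilon=\tau/8$, and with $b\mu_I$ and $ba$ in place of $\mu$ and $a$. By (4.3) the union bound succeeds if $C_1$ is large. By (2.1), passing from the polynomial to $q$ changes each value of $\psi$ and $\delta\psi'$ by at most $C\tau/C_1$ times the corresponding value of $\psi$. This proves (4.4) for $C_1$ large.

Assume (4.4). By (2.2), the function $r-u_0$ solves (2.3) with $A=F(u_0)$. Now let $\hat r$ be any solution, and put $g=r-\hat r$. Then (2.3) and (4.4) imply

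$$|\mu_I(\hat r)-A|\le5\tau A,\qquad\pm\mu'_I(\hat r)\ge\gamma A/3\qquad\text{for all }I. \tag{4.5}$$

Let $G=\|g'\|_\infty$; we may assume $G>0$. Since $\|g\|_s\le C$, we have two standard interpolation bounds. The first is

$$|g''|\le CG^{(s-2)/(s-1)}\quad\text{almost everywhere}. \tag{4.6}$$

The second says that if $|g-u|\le\omega$ at some point of each window, for a constant $u$, then

$$\|g-u\|_\infty\le C(\omega+b^s),\qquad G\le C(\omega/b+b^{s-1}). \tag{4.7}$$

For $s=2$, (4.6) is immediate. For $s>2$, apply Markov's polynomial inequality to the Taylor polynomial of $g'$ on an interval of length of order $G^{1/(s-1)}$. For (4.7), apply Lagrange interpolation to the Taylor polynomial of $g$, using $k+1$ of the given points in alternate windows.

We first derive a crude bound on $G$. By (4.6) there is an interval $J\subset[0,1]$ of length $d=cG^{1/(s-1)}$ on which $|g'|\ge G/2$ and $|g''|\le G/d$. Suppose that $d\ge32b/\gamma$. By (4.5), the first and the last window contained in $J$ have points $x_1$ and $x_2$ with $F(g(x_j))\le2A$. Integration by parts gives

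$$\Big|\int_{x_1}^{x_2}F'(g)\,dx\Big|=\Big|\Big[\frac{F(g)}{g'}\Big]_{x_1}^{x_2}+\int_{x_1}^{x_2}\frac{F(g)g''}{g'^2}\,dx\Big|\le\frac{16A}G .$$

On the other hand, use (4.5) on the windows in between, and $\delta|F'|\le F$ on the two end windows. This gives

$$\pm\delta\int_{x_1}^{x_2}F'(g)\,dx\ge(d-4b)\frac{\gamma A}3-4Ab\ge\frac{d\gamma A}6 .$$

Hence $Gd\le96\delta/\gamma$. We conclude that either $G^{s/(s-1)}\le C\delta/\gamma$ or $G^{1/(s-1)}\le Cb/\gamma$. Since $b^s\le\tau\delta$, both cases and (4.3) give

$$Gb\le C\delta\big(\gamma^{-(s-1)/s}\tau^{1/s}+\gamma^{1-s}\tau\big)=o(\gamma\delta).$$

Thus $g$ varies by $o(\gamma\delta)$ on each window. By (2.1) and (4.5), $\delta F'(g(x))$ differs from its window average by $o(\gamma A)$. Therefore

$$\pm F'\ge\frac{\gamma A}{4\delta}\quad\text{on the whole interval }g([0,1]).$$

Each window contains a point $x_I$ with $F(g(x_I))=\mu_I(\hat r)$. By (4.5), any two of the values $g(x_I)$ differ by at most $40\tau\delta/\gamma=Cb^s/\gamma$. The assertion now follows from (4.7). $\square$

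**Proof of Theorem 1.** We have $a\ge c\delta/(\ell\sigma)$ and $\delta\le256\sigma$. Hence

$$b^{2s+1}\le\frac{C\delta^2\ell}{na}\le\frac{C\ell^2\sigma^2}n\le\ell^Cb_m^{2s+1}.$$

Lemmas 1 and 2 give the asserted bounds outside an event of probability $O(n^{-2s})$. On that event the losses are bounded, and its contribution is covered because $b_m\ge1/n$. $\square$

**Proof of Theorem 2.** Put $\Delta=\|\hat r'-r'\|_\infty$. We show that

$$\Big|\hat h-\frac1n\sum_if(-\varepsilon_i)\Big|\le C\Delta. \tag{4.8}$$

Both terms are bounded, so we may assume $\Delta<1/(2L)$. Adding a constant to $\hat r$ does not change $\hat h$. We may therefore also assume $\|\hat r-r\|_\infty\le\Delta$, so that $|\hat\varepsilon_i-\varepsilon_i|\le\Delta$.

The point $-\varepsilon_i$ has distance at least $1/L$ from $r(0)$ and $r(1)$. So it lies in the range of $r$ exactly when $-\hat\varepsilon_i$ lies in the range of $\hat r$. If it does not, both $f(-\varepsilon_i)$ and $\hat f(-\hat\varepsilon_i)$ vanish. If it does, then

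$$|\hat r^{-1}(-\hat\varepsilon_i)-r^{-1}(-\varepsilon_i)|\le2L\Delta.$$

Since $r'$ is Lipschitz and both derivatives are at least $1/(2L)$, we get $|\hat f(-\hat\varepsilon_i)-f(-\varepsilon_i)|\le C\Delta$. This proves (4.8).

The average in (4.8) has mean $h(0)$ and variance at most $L^2/n$. For $m\le n^{\alpha_2}$ we have $\rho_m=b_m^{s-1}$, and Theorem 1 gives the risk bound. For $m\le n^\alpha$ with $\alpha<\alpha_1$ we have $b_m^{s-1}\le n^{-1/2-c}$, which gives the expansion.

For $m>n^{\alpha_2}$ we have $\rho_m=n^{-(s-1)/(2s-1)}$. On $(-1/L,1/L)$ the density $h$ has a uniformly bounded Hölder norm of order $s-1$. A compactly supported kernel of sufficiently high order with bandwidth $n^{-1/(2s-1)}$ therefore attains this rate. $\square$

**Proof of Lemma 3.** Let $M$ be the number of covariates in $W$. Since $nb\ge\ell$, we have $M\le3nb$ with probability tending to one, and $\sigma/b^s=(nb)^{1/2}\to\infty$. We shall also need

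$$(nb)^2\min(m,n)/m^2\to0. \tag{4.9}$$

For $m\le n$ this follows from $(nb)^{2s+1}=m^2\ell^{-8s}$. For $m\ge n$, the $(2s+1)$-th power of the left side is at most $m^2n^{1-2s}$. This tends to zero because $m\le n^{2s/(s+1)}$ and $s\ge2$. In both cases we may assume $M\le\min(m,n)$.

*Reduction to the circle.* Put $Z_i=Y_i-X_i+1/2=\varepsilon_i+e_i$. Here $|e_i|\le Cb^s/\ell$, and $e_i=0$ for $X_i\notin W$. Let $\bar Z_i$ be $Z_i$ modulo $\sigma$.

Given the covariates, the labels, $g$ and $t_1,\dots,t_m$, the $Z_i$ are independent, and $Z_i$ takes the value $y\equiv\bar Z_i$ with probability $w(y-e_i)$. The function $\sqrt w$ has Lipschitz constant $\pi/(2\sigma)$. Replacing $w(y-e_i)$ by $w(y)$ for all $i$ therefore changes the joint law by at most

$$CMb^{2s}/(\ell\sigma)^2=O(\ell^{-2})$$

in squared Hellinger distance. After this replacement the sample is a fixed randomization of the pairs $(X_i,\bar Z_i)$.

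It thus suffices to show that the $\bar Z_i$ with $X_i\in W$ are, up to $o(1)$ in total variation, independent and uniform on $\mathbb T$, and independent of the covariates and of the other $\bar Z_i$. This property is invariant under translations that depend on the covariates, so we may drop the term involving $\chi$.

Condition on which observations fall into $W$, and on the covariates and labels of the others. Let $\mathcal K$ be the set of labels that occur outside $W$, so that $|\mathcal K|\le\min(m,n)$. The remaining information from outside $W$ is $t_{\mathcal K}=(t_j)_{j\in\mathcal K}$. Number the observations in $W$ from $1$ to $M$. Their covariates $x=(x_1,\dots,x_M)$ and labels $\mathbf j=(j_1,\dots,j_M)$ are independent and uniform, and

$$\bar Z_i=t_{j_i}+g(x_i)\pmod\sigma .$$

All densities below are with respect to the uniform probability on a power of $\mathbb T$.

*Typical labels and covariates.* Call $\mathbf j$ *regular* if each label in $\mathcal K$ occurs in it at most once and each other label at most twice. The probability that this fails is at most $(M^2|\mathcal K|+M^3)/m^2$, which tends to zero by (4.9).

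The *units* of a regular $\mathbf j$ are the singletons $\{i\}$ with $j_i\in\mathcal K$ and the pairs $\{i,i'\}$ with $j_i=j_{i'}$. The expected number of such sets is at most $(M|\mathcal K|+M^2)/m\le6Nb$. So with probability tending to one, $\mathbf j$ is regular and has at most $Nb\ell$ units.

The distances $d_i=b-|x_i-1/2|$ to the complement of $W$ are independent and uniform on $[0,b]$. With probability tending to one, the numbers $0,d_1,\dots,d_M$ are at least $bn^{-3}$ apart. Call such an $x$ *separated*.

Let $x$ be separated, and order any subset of the points by increasing $d_i$. For a point $x_i$ of the subset, let $\Delta$ be the difference between $d_i$ and the preceding value, which is taken to be $0$ for the first point. The interval $(x_i-\Delta,x_i+\Delta)$ lies in $W$ and contains no earlier point of the subset. Choose the level $l$ with $\Delta/4<w_l\le\Delta/2$, and the bump at that level whose center is closest to $x_i$. We obtain the following property.

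(∗) Some coefficient $\xi$ enters $g(x_i)$ with a factor of at least $c\Delta^s/\ell^2$, and does not enter $g$ at any earlier point of the subset.

Applied to all the points, (∗) shows that the conditional density $p_{\mathbf j}$ of $(\bar Z_1,\dots,\bar Z_M)$ given $x$, $\mathbf j$ and $t_{\mathcal K}$ exists and is bounded.

*Inner products.* Fix a separated $x$ and regular $\mathbf j,\mathbf j'$. Let $g'$ here denote an independent copy of $g$. Put $t'_j=t_j$ for $j\in\mathcal K$, and let the other $t'_j$ be independent copies. Then

$$\langle\mathbf j,\mathbf j'\rangle=E_{t_{\mathcal K}}\int p_{\mathbf j}\,p_{\mathbf j'}$$

is the value at zero of the continuous density of the vector

$$\big(t_{j_i}-t'_{j'_i}+g(x_i)-g'(x_i)\big)_{i\le M}. \tag{4.10}$$

Form a graph whose vertices are the distinct variables among the $t_j$ and $t'_j$, with an edge $i$ from $t_{j_i}$ to $t'_{j'_i}$. By regularity, all degrees are at most two. So the components are paths and cycles, where a loop counts as a cycle. Let $\nu$ be the number of cycles.

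The signed sums around the cycles define a surjective homomorphism $\Sigma:\mathbb T^M\to\mathbb T^\nu$. The vector $(t_{j_i}-t'_{j'_i})_i$ is uniform on the kernel of $\Sigma$. Hence the density of (4.10) is bounded by the supremum of the density of $\Sigma\big((g(x_i)-g'(x_i))_i\big)$. If $\nu=0$, it equals one.

Order the edges that lie on cycles by increasing $d_i$, and apply (∗) to the last edge of each cycle. Given $g'$ and all other coefficients of $g$, the $\nu$ cycle sums are a triangular affine function of the $\nu$ selected coefficients. Since $b^s=o(\sigma)$, we obtain

$$\langle\mathbf j,\mathbf j'\rangle\le\prod_{\text{cycles}}\frac{C\ell^2\sigma}{\Delta^s}, \tag{4.11}$$

where $\Delta$ is the spacing that precedes the last edge of the cycle.

*Averaging over $\mathbf j'$.* A vertex on a cycle has degree two. So the edges on cycles form the union of a set $U$ of units of $\mathbf j$. Write $u=|U|$.

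Each unit is a path with two ends. The ends of a pair are the heads of its two edges. The ends of a singleton $\{i\}$ are the head of edge $i$ and the vertex $t_{j_i}$. The cycles arise from a perfect matching of these $2u$ ends. Each match imposes a condition $j'_i=j'_{i'}$ or $j'_i=j_{i'}$, and different matches involve different coordinates of $\mathbf j'$. A given matching therefore has probability at most $m^{-u}$.

The number of matchings with $\nu$ cycles is at most $\binom u\nu(2u)^{u-\nu}\le4^uu^{u-\nu}$. Indeed, build the cycles one at a time. Each of the $u$ steps either closes the current path or joins it to one of at most $2u$ other ends.

Let $\Delta_1(U),\Delta_2(U),\dots$ be the successive spacings, starting from $0$, of the at most $2u$ numbers $d_i$ that belong to $U$. By (4.11),

$$E_{\mathbf j'}\big[\langle\mathbf j,\mathbf j'\rangle\mathbf 1[\mathbf j'\text{ regular}]\big]\le1+Q(\mathbf j,x), \tag{4.12}$$

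where

$$Q(\mathbf j,x)=\sum_{U\ne\emptyset}\ \sum_{\mathcal D}\frac{4^uu^{u-|\mathcal D|}}{m^u}\prod_{i\in\mathcal D}\frac{C\ell^2\sigma}{\Delta_i(U)^s}.$$

Here $\mathcal D$ runs over the sets of spacings of $U$ with $1\le|\mathcal D|\le u$. There are at most $4^u$ such sets.

*A fractional moment.* The expectation of $Q$ over $x$ may be infinite, so we use the power $\theta=(1-1/\ell)/s$. For $k'\le2u$ independent uniform points on $[0,b]$ and $|\mathcal D|=\nu$, the Dirichlet integral gives

$$E\prod_{i\in\mathcal D}\Big(\frac b{\Delta_i}\Big)^{s\theta}=\frac{k'!\,\Gamma(1/\ell)^\nu}{\Gamma(k'+1-\nu s\theta)}\le2(2u\ell)^\nu .$$

Suppose that $\mathbf j$ has at most $Nb\ell$ units. Then there are at most $(eNb\ell/u)^u$ sets $U$ of size $u$. Using the subadditivity of $y\mapsto y^\theta$ and the inequality $C\ell^2\sigma/b^s\ge1$, we find

$$E_x\,Q(\mathbf j,x)^\theta\le\sum_{u\ge1}\Big(CNb\ell^2\Big(\frac{\ell^2\sigma}{mb^s}\Big)^\theta\Big)^u .$$

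Now $\sigma/(mb^s)=(Nb\ell^4)^{-s}$ and $2\theta\le1$. The ratio of this geometric series is therefore at most

$$C\ell^{-1}(Nb\ell^4)^{1/\ell}\le C/\ell .$$

Hence $Q(\mathbf j,x)\to0$ in probability.

It follows that there are $\epsilon_n\to0$ with the following property. Outside a set of $x$ of probability $\epsilon_n$, the vector $x$ is separated, and the set $\mathcal G_x$ of regular $\mathbf j$ with $Q(\mathbf j,x)\le\epsilon_n$ has probability at least $1-\epsilon_n$. For such $x$ put

$$\bar p=E_{\mathbf j}\big[p_{\mathbf j}\mathbf 1[\mathbf j\in\mathcal G_x]\big].$$

Then $\int\bar p\ge1-\epsilon_n$, and (4.12) gives $E_{t_{\mathcal K}}\int\bar p^2\le1+\epsilon_n$. So $E_{t_{\mathcal K}}\int(\bar p-1)^2\le3\epsilon_n$. The omitted labels carry mass at most $\epsilon_n$. This proves the required approximation by the uniform distribution. $\square$

**Proof of Theorem 3.** The models increase with $m$, and $b_{2m+1}\le Cb_m$. It therefore suffices to prove the bounds involving $b_m$ over $\mathcal P_{2m}$, and over $\mathcal P_1$ for $m=1$.

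Suppose first that $nb<\ell$, which includes the case $m=1$. Then $b_m\le\ell^C/n$. Take $\varepsilon=0$ and the two regression functions

$$x-\tfrac12\pm\ell^{-1}n^{-s}\chi\big(n(x-\tfrac12)\big).$$

With probability tending to $e^{-2}$, they agree at all covariates. Their difference has oscillation of order $n^{-s}/\ell$. Their derivatives at $1/2$, and the corresponding values of $h(0)$, differ by the order $n^{1-s}/\ell$. This gives the bounds involving $b_m$ in this case.

Now let $nb\ge\ell$. Each level in the definition of $g$ has Hölder norm $O(\ell^{-2})$. Hence

$$\|g\|_s=O(1/\ell),\qquad\|g'\|_\infty=O(b^{s-1}/\ell^2).$$

Since also $\sigma\to0$ and $b\to0$, all realizations of the two priors belong to $\mathcal P_{2m}$. Moreover,

$$\pm(r_\pm'(x)-1)\ge\frac{b^{s-1}}{2\ell}\qquad\text{for }|x-\tfrac12|\le b/2. \tag{4.13}$$

So the two priors separate $r'(1/2)$ by at least $b^{s-1}/\ell$, and the increment of $r$ over this interval by at least $b^s/\ell$. An estimator with a smaller order of error would yield a consistent test between $P_+$ and $P_-$, contradicting Lemma 3. Since $b\ge\ell^{-C}b_m$, the first two assertions follow.

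For the density, let $m\le n^{\alpha_2}$. Then $\sigma_m^{2s-1}\le1/n$, and hence $\sigma=o(b)$. Also $|r_\pm(x)-x+1/2|=o(b)$. Thus all points $r_\pm^{-1}(-t)$, $t\in T$, lie in the interval in (4.13). Consequently $h(0)\le1-cb^{s-1}/\ell$ under the first prior, and $h(0)\ge1+cb^{s-1}/\ell$ under the second. Lemma 3 gives $R_n(2m)\ge\ell^{-C}b_m^{s-1}$. For $m>n^{\alpha_2}$, use monotonicity in $m$ and the bound at $\lfloor n^{\alpha_2}\rfloor$.

It remains to prove $R_n(2)\ge cn^{-1/2}$. Take

$$r(x)=(x-\tfrac12)+\tfrac14(x-\tfrac12)^2,\qquad T=\{0,\tfrac18\},\qquad p_0=\tfrac12\pm\tfrac14n^{-1/2}.$$

Both choices belong to $\mathcal P_2$, and the two laws of the sample have total variation distance bounded away from one. Since $f(0)\ne f(-1/8)$, the two values of $h(0)$ differ by $cn^{-1/2}$. Le Cam's two-point bound completes the proof. $\square$
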